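# Error Probability of Perfect Detection from Quantized Outputs of a Linear Vector Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary vector of length $K$ is sent through a random $N\times K$ linear channel whose outputs are quantized. The replica method predicts perfect noiseless detection in a certain region of load and step size. We determine how small the optimal bit error probability $P_b$ really is there. We assume i.i.d. matrix entries $h/\sqrt N$, with $h$ symmetric, of unit variance and with finite third moment. The load and step size converge to a point strictly inside the region, and the noise level $\sigma$ tends to zero at any rate.

Without noise, $P_b=\exp[-(2\theta\,\mathsf E|h|+o(1))\sqrt N]$, where $\theta$ is the sum of the output density over the quantizer thresholds. In this case $P_b$ is asymptotic to the single-user bound, except for $h=\pm1$, where it is $K$ times that bound. With noise, recovery of the whole vector has a sharp threshold at $\sigma\approx0.903\,\theta/\log K$. For the uniform quantizer we also prove that the replica prediction is monotone in the step size, whereas the true $P_b$ need not be when $h=\pm1$ and $0<\sigma\ll N^{-1/2}$.

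## 1 INTRODUCTION

A digital receiver learns only the cell of its A/D converter into which each sample falls. When the inputs are binary, this can be enough to determine them. Nakamura [1] studied this situation for a large random linear channel, a common model of CDMA and MIMO systems, by the replica method. That analysis found a region in which the noiseless bit error probability tends to zero. Its numerical solutions also showed that, with noise, the error probability grows with the step size.

Barbier et al. [2] later proved the underlying free-energy formula. Their result gives a vanishing fraction of errors in this region, but no rate. Rates are known for the noiseless one-bit quantizer with $\pm1$ entries. Lyuu and Rivin [3], following Baum and Lyuu [4], showed that the expected number of wrong inputs consistent with the outputs is $e^{-\Theta(\sqrt K)}$ when $N/K>1.448$. Below that ratio the expectation is exponentially large, so their method does not reach the true threshold, which is about $1.25$. For noisy one-bit outputs, Mazumdar and Sangwan [5] bound the number of measurements needed for sparse binary vectors up to constant factors. For square Gaussian channels without quantization, the threshold for recovering the whole input is $\sigma^{-2}=2\log K$; see [6].

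In this paper we ask how perfect "perfect detection" is. For symmetric entries with a finite third moment, we find the exponent of $P_b$ in the whole open region and for every vanishing noise level. The answer shows three effects that the large system limit hides:

- There is an error floor, and its exponent depends on $\mathsf E|h|$, although the region itself does not depend on the law of $h$.
- With $\pm1$ entries and no noise, errors come in pairs.
- With $\pm1$ entries and very weak noise, a coarser quantizer can be better by a factor $e^{c\sqrt N}$.

We also find that recovering the whole input requires a signal-to-noise ratio of order $\log^2K$.

The single-user and union bounds that we use are classical [7]. Treating distant and nearby competitors separately is standard in exact recovery [8], and our use of concentration follows the idea of the blowing-up lemma [9]. No step relies on the replica method.

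## 2 CHANNEL MODEL AND REGION OF PERFECT DETECTION

The input $x_0$ is uniform on $\{\pm1\}^K$. The receiver knows $H$ and observes
$$n_\mu=q_d\big((Hx_0)_\mu+\sigma\nu_\mu\big),\qquad \mu=1,\dots,N,$$
where the $\nu_\mu$ are independent standard normal variables. The entries of $H$ are $h_{\mu k}/\sqrt N$. The *chips* $h_{\mu k}$ are i.i.d. copies of a symmetric variable $h$ with $\mathsf Eh^2=1$ and $\mathsf E|h|^3<\infty$. They are *binary* if $h=\pm1$.

The quantizer has thresholds $d\tau$, $\tau\in\mathcal T$, where $\mathcal T$ is a fixed nonempty set whose points are at least 1 apart. Cells are closed on the left, and $q_d$ numbers them by consecutive integers with $q_d(0)=0$. The uniform quantizer of [1] is $\mathcal T=\mathbb Z+\frac12$, and the one-bit quantizer is $\mathcal T=\{0\}$.

Except in Theorem 4(a), we work in the limit
$$K/N\to\beta\in(0,\infty),\qquad d_N\to d\in(0,\infty),\qquad \sigma=\sigma_N\to0,$$
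where $d_N$ is the step size used at size $N$ and $\sigma_N=0$ is allowed.

Let $P_b$ and $P_w$ be the smallest achievable bit and word error probabilities, averaged over input, matrix and noise. The *single-user bound* $P_1\le P_b$ is the smallest error probability for one bit when all the others are revealed. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $Q=1-\Phi$, and $\phi_v$ for the $\mathcal N(0,v)$ density. Two constants recur:
$$\theta=\sum_{\tau\in\mathcal T}\phi_\beta(d\tau),\qquad \kappa=\frac12\int\frac{\phi^2}{\Phi Q}\approx0.903 .$$

Let $\delta=d/\sqrt\beta$, let $t,z$ be independent standard normal variables, and let $\mathrm{Ent}$ denote entropy. For $m\in[0,1]$ put
$$\iota(m)=\inf_{E\ge0}\Big\{\tfrac12E(1-m)+\mathsf E\log\big(1+e^{-2E-2\sqrt Ez}\big)\Big\},$$
$$\mathcal H_\delta(m)=\mathrm{Ent}\big(q_\delta(\sqrt m\,t+\sqrt{1-m}\,z)\mid t\big),\qquad \beta_c=\inf_{m<1}\frac{\mathcal H_\delta(m)}{\iota(m)} .$$
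The *region of perfect detection* is $\beta<\beta_c$. For the uniform quantizer, its boundary is the solid curve in Fig. 1 of [1].

We use the following consequence of [2, Theorem 1]. If only the first $N'$ outputs are observed and $K/N'\to\beta'$, then
$$\frac1K\mathrm{Ent}(x_0\mid n_1,\dots,n_{N'},H)\to\sup_{0\le m\le1}\Big\{\iota(m)-\frac{\mathcal H_\delta(m)}{\beta'}\Big\}.\tag{1}$$
The limit is zero for $\beta'\le\beta_c$ and positive otherwise.

The cited theorem covers independent standardized entries with bounded third moments, and integer-valued, almost everywhere continuous output functions of linear growth. It gives (1) directly when $\sigma=0$ and $d_N=\delta\sqrt{K/N}$. To pass to our setting, let $n'_\mu$ be the output of that special channel with the same $x_0$ and $H$. The integer $n_\mu-n'_\mu$ has bounded second moment and tends to zero in probability by the central limit theorem. Its entropy therefore tends to zero, and the two conditional entropies differ by $o(N)$.

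## 3 PERFORMANCE ANALYSIS FOR VANISHING NOISE

### 3.1 THE ERROR EXPONENT

We measure outputs in units of $N^{-1/2}$. The noise then has standard deviation $s=\sigma\sqrt N$, and the thresholds are $T_\tau=d_N\tau\sqrt N$. Put $\omega(y)=\arcsin\sqrt{\Phi(y)}$, $\omega_s(y)=\omega(y/s)$ and $\omega_0(y)=\frac\pi2\mathbf 1\{y\ge0\}$. Define
$$\psi(y,y')=1-\cos\big(\omega_s(y)-\omega_s(y')\big).$$
This is the squared Hellinger distance between the laws of $\mathbf 1\{y+s\nu\ge0\}$ and $\mathbf 1\{y'+s\nu\ge0\}$. It is at most their total variation distance, so
$$\psi(y+a,y-a)\le\mathsf P(|y+s\nu|\le|a|).\tag{2}$$

Let $S_k$ be a sum of $k$ chips. If $h$ is a lattice variable with maximal span $\ell$, let $\mathbb G=\ell\mathbb Z$, and let $\Lambda_k$ give mass $\ell$ to each point of the coset of $\mathbb G$ that carries $S_k$. Otherwise let $\mathbb G=\mathbb R$, and let $\Lambda_k$ be Lebesgue measure. By symmetry, $2S_k\in\mathbb G$. The measure
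$$M_k(I)=\sum_\tau\phi_\beta(d\tau)\,\Lambda_k(T_\tau+I)$$
is $\mathbb G$-invariant. It gives mass $\theta|I|$ to every half-open interval $I$ whose length lies in $\mathbb G$. For $2a\in\mathbb G$, define the even function $G$ and the exponent $\lambda$ by
$$G(a)=\int\psi(y,y-2a)\,M_K(dy),\qquad \lambda=\sqrt N\,\mathsf EG(h).$$

**Theorem 1.**

(a) *If $\beta<\beta_c$, then $-\log P_b\sim-\log P_1\sim\lambda$. Here $\lambda=2\theta\,\mathsf E|h|\sqrt N$ if $\sigma=0$, $\lambda\asymp\sqrt N$ if $s$ is bounded, and $\lambda\sim\kappa\theta/\sigma$ if $s\to\infty$.*

(b) *Suppose that $\beta<\beta_c$ and $\liminf\lambda/\log K>1$. If the chips are not binary, or if $\liminf s>0$, then $P_b\sim P_1$.*

(c) *If $\beta>\beta_c$, then $\liminf P_b>0$.*

Below, $c$ and $C$ are positive constants independent of $N$, and $N$ is large.

### 3.2 DISTANT INPUTS

Let $n(x)=q_{d_N}(Hx)$ be the noiseless output, and let $\mathrm{dist}$ denote Hamming distance.

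**Lemma 1.** *Let $\beta<\beta_c$ and $\epsilon>0$. For some $c>0$, with probability at least $1-e^{-cN}$, every $x$ with $\mathrm{dist}(x,x_0)\ge\epsilon K$ satisfies $\mathrm{dist}(n(x),n(x_0))>cN$.*

*Proof.* Choose $\beta'\in(\beta,\beta_c)$ and $N'=\lceil K/\beta'\rceil$, so that $N-N'\ge aN$ for some $a>0$. For $J\subset\{1,\dots,N'\}$, let $Z_J$ count the inputs whose noiseless outputs agree with those of $x_0$ on the first $N'$ rows outside $J$. By (1), $\mathsf E\log Z_\emptyset=o(N)$.

The ratio $Z_\emptyset/Z_J$ is the conditional probability of the realized outputs $n_J(x_0)$, given $H$ and the other $N'-|J|$ outputs. The outputs are i.i.d. by the symmetry of the chips. Jensen's inequality therefore gives
$$\mathsf E(Z_J/Z_\emptyset)^{1/2}\le\sum_v\mathsf P\big(n_J(x_0)=v\big)^{1/2}=R^{|J|},\qquad R=\sum_{i\in\mathbb Z}\mathsf P\big(n_1(x_0)=i\big)^{1/2}.$$
Here $R$ is bounded, by Cauchy–Schwarz and the bounded second moment of the output.

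Let $\mathcal L$ be the set of inputs that disagree with $x_0$ on at most $\eta N$ of the first $N'$ rows. Then
$$\mathsf E\big(|\mathcal L|/Z_\emptyset\big)^{1/2}\le\binom{N'}{\lfloor\eta N\rfloor}R^{\eta N}.$$
By Markov's inequality, for any $\gamma>0$ and small enough $\eta$, we have $|\mathcal L|\le e^{\gamma N}$ with probability $1-o(1)$.

On a fresh row, $x_0$ and an input at distance $j\ge\epsilon K$ produce sums $W+S_j$ and $W-S_j$, where $W$ is an independent sum of $K-j$ chips. Apply Chebyshev's inequality to $W$ and the central limit theorem to $S_j$. They show that, for fixed $\tau$, the threshold $T_\tau$ separates the two sums with probability at least some $p=p(\epsilon)>0$. Such an input therefore has at most $paN/2$ disagreements on the last $N-N'$ rows with probability at most $e^{-paN/8}$.

Take $\gamma=pa/16$ and $\eta\le pa/2$. A union bound over $\mathcal L$ shows that
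$$F=\min\{\mathrm{dist}(n(x),n(x_0)):\mathrm{dist}(x,x_0)\ge\epsilon K\}$$
exceeds $\eta N$ with probability $1-o(1)$. The law of $F$ does not depend on $x_0$, and changing one row of $H$ changes $F$ by at most 1. The bounded differences inequality gives $\mathsf P(F\le\eta N/2)\le e^{-\eta^2N/8}$. ∎

The lemma suggests a two-stage detector. First choose $\tilde x$ to minimize $\mathrm{dist}(n(\tilde x),n)$. Then let $\hat x$ maximize the likelihood among the inputs within distance $\epsilon K$ of $\tilde x$, breaking ties uniformly.

Noise changes each output independently with probability $o(1)$, so it changes more than $cN/2$ outputs with probability at most $e^{-N}$. Hence, outside an event of probability $e^{-cN}+e^{-N}$, the input $x_0$ is a candidate in the second stage and $\mathrm{dist}(\hat x,x_0)\le2\epsilon K$.

### 3.3 NEARBY INPUTS

By symmetry of the chips we may take $x_0=(1,\dots,1)$. Let $x^A$ be $x_0$ with the bits in $A$ flipped, and let $L_A$ be the log-likelihood ratio of $x^A$ to $x_0$. Let $\rho_y$ be the law of one output when the noiseless sum is $y$. Put
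$$\Delta(y,y')=1-\sum_i\sqrt{\rho_y(i)\rho_{y'}(i)},\qquad D_j=\mathsf E\Delta(W+S_j,W-S_j),\qquad u_j=ND_j,$$
where $W$ is an independent sum of $K-j$ chips. For $|A|=j$,
$$\mathsf P(L_A\ge0)\le\mathsf Ee^{L_A/2}=(1-D_j)^N\le e^{-u_j}.\tag{3}$$

**Lemma 2.** $\ \max_\tau\psi(y-T_\tau,y'-T_\tau)\le\Delta(y,y')\le\sum_\tau\psi(y-T_\tau,y'-T_\tau)$.

*Proof.* The first inequality is data processing, and the second is clear for $s=0$. For $s>0$, let $P$ and $P'$ be the laws of $y+s\nu$ and $y'+s\nu$, and put $b(I)=\sqrt{P(I)P'(I)}$. We claim that consecutive intervals $I_0,I_1,I_2$ satisfy
$$b(I_0\cup I_1\cup I_2)+b(I_1)\ge b(I_0\cup I_1)+b(I_1\cup I_2).$$
Put $p=P(I_1)+\xi P(I_0)+\xi'P(I_2)$, and define $p'$ likewise from $P'$. Then
$$\partial_\xi\partial_{\xi'}\sqrt{pp'}=-\frac{\sqrt{pp'}}4\Big(\frac{P(I_0)}p-\frac{P'(I_0)}{p'}\Big)\Big(\frac{P(I_2)}p-\frac{P'(I_2)}{p'}\Big).$$
The likelihood ratio is monotone, so the two brackets have opposite signs. Integrating over $[0,1]^2$ proves the claim.

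Now insert the thresholds one at a time. Applying the claim twice shows that splitting a cell at $T$ lowers $\sum_Ib(I)$ by no more than splitting $\mathbb R$ at $T$. The latter amount is $\psi(y-T,y'-T)$. ∎

Define $\Pi_k(I)=\sqrt N\sum_\tau\mathsf P(S_k-T_\tau\in I)$. For $r<d_N\sqrt N/2$, Lemma 2 gives
$$\mathsf E\int_{-r}^r\psi(y+S_j,y-S_j)\,\Pi_{K-j}(dy)\le\frac{u_j}{\sqrt N}\le\mathsf E\int\psi(y+S_j,y-S_j)\,\Pi_{K-j}(dy).\tag{4}$$

**Lemma 3.** *Let $k/K\to1$. Then $\Pi_k(I)\le C(1+|I|)$ for every interval $I$. If $1\le r=o(\sqrt N)$, then uniformly over functions $f$ with supremum norm and total variation at most a given constant,*
$$\int_{-r}^rf\,d\Pi_k=\int_{-r}^rf\,dM_k+o(r).$$

*Proof.* The nonuniform Berry–Esseen inequality [10] states that $|\mathsf P(S_k\le x\sqrt k)-\Phi(x)|\le Ck^{-1/2}(1+|x|)^{-3}$. Thus, if $|I|\le1$ and $y\in I$,
$$\sqrt N\,\mathsf P(S_k-T_\tau\in I)\le C\big(1+|T_\tau+y|/\sqrt N\big)^{-3}.$$
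Summing over $\tau$ proves the first claim. It also shows that thresholds with large $|\tau|$ contribute an arbitrarily small multiple of $r$ on $[-r,r]$.

For fixed $\tau$, the local limit theorems of Gnedenko [10] and Stone [11] give
$$\sqrt N\,\mathsf P(S_k-T_\tau\in I)=\phi_\beta(d\tau)\Lambda_k(T_\tau+I)+o(1),$$
uniformly over $I\subset[-r,r]$ with $|I|\le1$. Summing over unit intervals proves the second claim for indicators of intervals. Integration by parts extends it to $f$. ∎

**Lemma 4.**

(a) *If $s$ is bounded, then $\lambda\asymp\sqrt N$, and $u_j=\sqrt N(\mathsf EG(S_j)+o(1))$ for each fixed $j$. Moreover, $\mathsf EG(S_j)$ is nondecreasing in $j$. If the chips are not binary, or if $\liminf s>0$, then $\mathsf EG(S_2)\ge\mathsf EG(h)+c$.*

(b) *If $s\to\infty$, then $u_1\sim\lambda\sim\kappa\theta/\sigma$. For each $\gamma>0$ there is $\zeta>0$ such that $u_j\ge(1-\gamma)j\lambda$ for all $j\le\zeta s^2$.*

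(c) *For each $\zeta>0$ there are $c,j_0>0$ such that $u_j\ge c\sqrt{jN}$ whenever $\max(j_0,\zeta s^2)\le j\le K/2$.*

*Proof.* (a) Let $s\le s_1$, where $s_1>0$. By (2) and Lemma 3, the part $|y|>r$ of the right side of (4) is at most
$$C\,\mathsf E\big[(1+|S_j|)\mathbf 1\{|S_j|+s_1|\nu|>r\}\big].$$
The same holds with $M_{K-j}$ in place of $\Pi_{K-j}$, and the bound tends to zero as $r\to\infty$. The integrand has variation at most $\pi$, so Lemma 3 lets us replace $\Pi_{K-j}$ by $M_{K-j}$. Translation by $S_j$ carries $M_{K-j}$ to $M_K$. This proves the formula for $u_j$.

Next,
$$2\theta|a|\Big[1-\cos\big(\omega(|a|/s_1)-\tfrac\pi4\big)\Big]\le G(a)\le2\theta|a|.\tag{5}$$
The upper bound follows by integrating the total variation distance, and it is an equality when $s=0$. For the lower bound, take $a>0$ and integrate only over $y\in[0,2a)$. There $y$ and $y-2a$ lie on opposite sides of zero, and one of them has modulus at least $a$. Hence $\lambda\asymp\sqrt N$.

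Since $1-\cos$ is convex on $[-\frac\pi2,\frac\pi2]$, for $a'\ge0$ we have
$$\psi(y,y-2a-2a')+\psi(y-2a',y-2a)\ge\psi(y,y-2a)+\psi(y-2a',y-2a-2a').$$
Integration gives $G(a+a')+G(a-a')\ge2G(a)$. As the chips are symmetric, $\mathsf EG(S_{j+1})\ge\mathsf EG(S_j)$.

Finally, let $a,a'$ be the moduli of two independent chips. Then
$$2\big(\mathsf EG(S_2)-\mathsf EG(h)\big)=\mathsf EG(a-a')+\mathsf E\big[G(a+a')-G(a)-G(a')\big].$$
For nonbinary chips, the first term is bounded away from zero by (5). The bracket equals
$$\int4\sin\tfrac\alpha2\,\sin\tfrac{\alpha'}2\,\cos\tfrac{\alpha+\alpha'}2\;M_K(dy),$$
where $\alpha=\omega_s(y+2a)-\omega_s(y)$ and $\alpha'=\omega_s(y)-\omega_s(y-2a')$. It is nonnegative. For binary chips with $\liminf s>0$, the part $y\in[0,2)$ keeps it bounded away from zero.

(b) The function $\omega'^2=\phi^2/(4\Phi Q)$ is smooth and positive, has Gaussian decay, and has integral $\kappa/2$. By Cauchy–Schwarz,
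$$\psi(y+a,y-a)\le|a|\int_{-|a|}^{|a|}\omega_s'(y+v)^2\,dv.$$
By Lemma 3, the quantity $s\int\omega_s'(y+v)^2\,\Pi_{K-1}(dy)$ is bounded uniformly in $v$, and it tends to $\kappa\theta/2$ for fixed $v$. Dominated convergence in (4) gives $u_1\le(1+o(1))\kappa\theta/\sigma$.

For the lower bound, fix $R,\gamma'>0$. There is $\xi>0$ such that
$$\psi(y+a,y-a)\ge2(1-\gamma')a^2\omega_s'(y)^2\qquad\text{for }|y|\le Rs,\ |a|\le\xi s.$$
Since $\mathsf E|S_j|^3\le Cj^{3/2}$, we have $\mathsf E[S_j^2;|S_j|\le\xi s]\ge j(1-C\sqrt\zeta/\xi)$ for $j\le\zeta s^2$. These $j$ are $o(K)$. So (4) with $r=Rs$ and Lemma 3 give, uniformly in such $j$,
$$u_j\ge(1-\gamma')\big(1-C\sqrt\zeta/\xi\big)\Big(2\theta\int_{-R}^R\omega'^2-o(1)\Big)\frac j\sigma .$$
Take $R$ large, then $\gamma'$ and $\zeta$ small. The same two estimates with $M_{K-1}$ in place of $\Pi_{K-1}$ give $\lambda\sim\kappa\theta/\sigma$.

(c) Fix $\tau$. For $j\ge j_0$ with $j_0$ large, the Berry–Esseen inequality gives $\mathsf P(S_j\ge2\sqrt j)\ge0.02$ and $\mathsf P(|W-T_\tau|\le\sqrt j)\ge c\sqrt{j/N}$. On these independent events, $W\pm S_j$ lie on opposite sides of $T_\tau$, each at distance at least $\sqrt j\ge\sqrt\zeta\,s$. By Lemma 2, $\Delta$ is then bounded away from zero. ∎

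### 3.4 PROOF OF THEOREM 1

Part (c) follows from (1) and Fano's inequality applied to each bit. For (a) and (b), we may pass to subsequences and assume that $s$ is bounded or that $s\to\infty$. In both cases $u_1\sim\lambda\to\infty$ and $\lambda=O(\sqrt N)$.

*Lower bound.* Write $L=L_{\{1\}}$. The optimal binary test gives
$$P_1=\mathsf P(L>0)+\tfrac12\mathsf P(L=0)=\tfrac12\mathsf E\min(1,e^L).$$
Let $\tilde{\mathsf P}$ have density $e^{L/2}/(1-D_1)^N$ with respect to $\mathsf P$. Under $\tilde{\mathsf P}$, the row contributions to $L$ are independent. They are also symmetric, because changing the sign of the first chip exchanges the two hypotheses. The inequality $\sqrt{pp'}\log^2(p'/p)\le4(\sqrt p-\sqrt{p'})^2$ gives
$$\tilde{\mathsf E}L^2\le8u_1/(1-D_1)=O(\lambda).\tag{6}$$
By Jensen's inequality,
$$P_b\ge P_1=\tfrac12(1-D_1)^N\,\tilde{\mathsf E}e^{-|L|/2}\ge e^{-(1+o(1))\lambda}.$$

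*Upper bound.* If $s$ is bounded, let $j^*$ be a large constant. If $s\to\infty$, fix a small $\gamma>0$ and let $j^*=\zeta s^2$, with $\zeta$ as in Lemma 4(b).

Let $c$ be the constant of Lemma 4(c). For small $\epsilon$ and $j\le2\epsilon K$, we have $\log\binom Kj\le j\log(eK/j)\le\frac c2\sqrt{jN}$. Therefore
$$\sum_{j^*<j\le2\epsilon K}\binom Kje^{-u_j}\le Ke^{-\frac c2\sqrt{j^*N}}\le e^{-3\lambda}.\tag{7}$$
By (3) and Section 3.2, outside an event of probability $2e^{-3\lambda}$, the input $x_0$ is a candidate and $\hat x$ makes at most $j^*$ errors.

If $s$ is bounded, Lemma 4(a) gives
$$P_b\le\sum_{j\le j^*}K^je^{-u_j}+2e^{-3\lambda}=e^{-(1-o(1))\lambda}.$$

If $s\to\infty$, put $w=Ke^{1-(1-\gamma)\lambda}$. Outside the exceptional event, exactly $j$ errors occur with probability at most $(w/j)^j$. Hence
$$KP_b\le2w+\sum_{j>2w}j(w/j)^j+2Ke^{-3\lambda}\le4w+2Ke^{-3\lambda}.$$
Since $\gamma$ is arbitrary, (a) follows.

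*Part (b).* While $x_0$ is a candidate, the detector outputs $x^{\{1\}}$ with probability at most $\mathsf P(L>0)+\frac12\mathsf P(L=0)=P_1$. The same holds for every bit, so
$$P_b\le P_1+\sum_{2\le j\le j^*}K^{j-1}e^{-u_j}+2e^{-3\lambda}.$$
If $s$ is bounded, each $u_j$ in the sum is at least $(1+c)\lambda$ by Lemma 4(a). If $s\to\infty$, choose $\gamma$ with $(1-3\gamma)\lambda\ge\log K$. The sum is then at most $2Ke^{-2(1-\gamma)\lambda}\le2e^{-(1+\gamma)\lambda}$. In both cases the last two terms are $o(P_1)$. ∎

## 4 RESULTS

### 4.1 NOISELESS CHANNEL

When $\sigma=0$, $D_j$ is the probability that flipping $j$ bits changes a given output, and $P_1=\frac12(1-D_1)^N$. Call $x$ *consistent* if $n(x)=n(x_0)$.

**Theorem 2.** *Let $\sigma=0$ and $\beta<\beta_c$. Then*
$$P_b=\exp\big[-(2\theta\,\mathsf E|h|+o(1))\sqrt N\big].$$
*For nonbinary chips, $P_b\sim P_1$. For binary chips, $P_b\sim KP_1$. In the binary case, given that some wrong input is consistent, with probability tending to one there is exactly one such input, and it differs from $x_0$ in two bits.*

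*Proof.* Only the binary case is not contained in Theorem 1. For each threshold $T$, let $w_T$ be the unique integer in $[T-1,T+1)$ with the parity of $K-1$. Then
$$D_1=\sum_T\mathsf P(S_{K-1}=w_T)=\frac12\sum_T\mathsf P\big(S_{K-2}\in\{w_T-1,w_T+1\}\big)=D_2 .$$
The last equality holds because flipping two bits leaves the sum unchanged with probability $\frac12$, and otherwise moves it by 4. Thus each input at distance 1 or 2 is consistent with probability exactly $2P_1$.

Since $\mathsf E|S_3|=\frac32$, Lemmas 1 and 4(a) and (7) show that a consistent input at distance 3 or more exists with probability at most $e^{-(3/2-o(1))\lambda}$.

Let $A\ne A'$ be sets of size 1 or 2. On any row, the inputs $x_0,x^A,x^{A'}$ give at most two distinct outputs, because their sums are within 8 of each other. So when the outputs are not all equal, exactly two of the three pairs differ. This happens with probability
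$$\tfrac12\big(D_{|A|}+D_{|A'|}+D_{|A\triangle A'|}\big)\ge\big(\tfrac32-o(1)\big)D_1 .$$

Hence, outside an event of probability $e^{-(3/2-o(1))\lambda}$, at most one wrong input $x^A$ is consistent, and $|A|\le2$. The posterior is uniform on the consistent inputs, so bit 1 is then ambiguous, with posterior $\frac12$, exactly when $1\in A$. There are $K$ such sets $A$, which gives $P_b\sim KP_1$. The last assertion follows because there are $\binom K2$ pairs and only $K$ singletons. ∎

Since $\mathsf E|h|\le1$, binary chips have the best exponent among the laws considered, in spite of the factor $K$.

For Gaussian chips, the floor is explicit. Let $\theta_N$ be $\theta$ evaluated at $K/N$ and $d_N$. Expanding the Gaussian density around each threshold gives $D_1=2\theta_N\sqrt{2/(\pi N)}+O(N^{-3/2})$, so
$$P_b\sim\tfrac12\exp\Big(-2\theta_N\sqrt{2N/\pi}-4\theta^2/\pi\Big).$$

For the one-bit quantizer with binary chips, Theorem 2 gives $-\log P_b\sim\sqrt{2N/(\pi\beta)}$ whenever $N/K$ tends to a limit above $1/\beta_c\approx1.25$. This extends the rate in [3] down to the true threshold and identifies its constant.

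### 4.2 NOISY CHANNEL

For $N^{-1/2}\ll\sigma\ll1$, Theorem 1 gives $P_b=\exp[-(1+o(1))\kappa\theta/\sigma]$. The exponent is linear in $1/\sigma$, whereas it is quadratic without quantization. It saturates at order $\sqrt N$ once $\sigma$ is of order $N^{-1/2}$.

**Theorem 3.** *Let $\beta<\beta_c$ and $\sigma\to0$. If $\limsup\sigma\log K<\kappa\theta$, then $P_w\to0$. If $\liminf\sigma\log K>\kappa\theta$, then $P_w\to1$.*

*Proof.* The first claim follows from $P_w\le KP_b$ and Theorem 1. In the second case $s\to\infty$, and $\log K\ge(1+\gamma)\lambda$ for some $\gamma>0$.

Let $v(y)$ be the unit vector $(\sqrt{\rho_y(i)})_i$. Differentiating the Gaussian density gives
$$v_i''=s^{-2}\sqrt{\rho_y(i)}\,\Big(\tfrac12\mathsf E[\nu^2-1\mid i]-\tfrac14\mathsf E[\nu\mid i]^2\Big),$$
where the conditioning is on the output being $i$. By Jensen's inequality, $\|v''\|\le2/s^2$.

Put $v_{\pm\pm}=v(W\pm h_1\pm h_2)$, where $h_1,h_2$ are chips and $W$ is an independent sum of $K-2$ chips. Then
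$$4(2D_1-D_2)=\mathsf E\|v_{++}-v_{+-}-v_{-+}+v_{--}\|^2\le64/s^4 .$$
Since $N/s^4\to0$, it follows that $(1-D_2)^N\le(1+o(1))(1-D_1)^{2N}$.

Write $L_k=L_{\{k\}}$ and
$$X=\sum_ke^{L_k/2}\,\mathbf 1\{|L_k|\le\gamma\lambda\}.$$
By (6) and Chebyshev's inequality, $\mathsf EX\sim K(1-D_1)^N$. In particular, $e^{-\gamma\lambda/2}\mathsf EX\to\infty$. Since $\mathsf Ee^{(L_1+L_2)/2}=(1-D_2)^N$,
$$\mathsf EX^2\le e^{\gamma\lambda/2}\mathsf EX+K^2(1-D_2)^N\le(1+o(1))(\mathsf EX)^2 .$$
Thus $\sum_ke^{L_k}\ge e^{-\gamma\lambda/2}X\to\infty$ in probability. The posterior probability $\pi_0$ of $x_0$ therefore tends to zero in probability. For every $\eta>0$, any detector is correct with probability at most $\eta+\mathsf P(\pi_0>\eta)$, so $P_w\to1$. ∎

In terms of $E_b/N_0=1/(2\sigma^2)$, the threshold is $(\log K)^2/(2\kappa^2\theta^2)$. Without quantization, it is $\log K$ for square Gaussian channels [6]. Inside the region, every fixed step size thus costs an unbounded factor in energy.

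### 4.3 DEPENDENCE ON THE STEP SIZE

Let $\mathcal T=\mathbb Z+\frac12$. Quantizers with different step sizes are generally not nested, so data processing does not explain the monotonicity observed in [1].

For fixed $\beta$ and $\sigma$, let $V\sim\mathcal N(0,\beta m)$ and $Z\sim\mathcal N(0,b)$ be independent, where $b=\sigma^2+\beta(1-m)$. Put $\mathcal H(m,d)=\mathrm{Ent}(q_d(V+Z)\mid V)$. The replica prediction [1,2] takes $m$ to maximize $\iota(m)-\mathcal H(m,d)/\beta$. It then sets $P_b=Q(\sqrt E)$, where $E$ is the increasing function of $m$ defined by $m=\mathsf E\tanh(E+\sqrt Ez)$.

**Theorem 4.**

(a) *Fix $\beta>0$ and $\sigma\ge0$. If $d<d'$, every maximizer at $d$ is at least as large as every maximizer at $d'$. The predicted error probability is therefore nondecreasing in the step size.*

(b) *Let the chips be binary, $K$ even, $\beta<\beta_c$, and $0<\sigma=o(N^{-1/2})$. Put $k=\lfloor d\sqrt N/4\rfloor$. The true error probability satisfies*
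$$-\log P_b\sim\begin{cases}(2-\sqrt2)\cdot2\theta\sqrt N&\text{for step size }4k/\sqrt N,\\[2pt]2\theta\sqrt N&\text{for the larger step size }(4k+2)/\sqrt N.\end{cases}$$

*Proof.* (a) For $m<1$, the heat equation gives $\partial_m\mathcal H=-\frac\beta2\mathcal E$, where
$$\mathcal E(m,d)=b^{-2}\,\mathsf E\Big[\mathsf E[Z\mid q_d(V+Z),V]^2\Big]$$
is the Fisher information that appears in the replica equations of [1]. It suffices to show that $\partial_d\mathcal E<0$. The objective at $d$ minus the objective at $d'$ is then strictly increasing in $m$, which orders the maximizers.

We move the cell boundaries as in Lloyd's method [12]. Given $V$, the boundaries for $Z$ are $u=d\tau-V$. The centroids of the two cells adjacent to $u$ are $u-\chi(u)$ and $u+\chi(-u)$. Here $\chi(u)$ is the mean of the density proportional to $e^{uw/b-w^2/(2b)}$ on $0<w<d$.

Moving this boundary to the right changes the mean squared centroid at rate $-g(u)$, where
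$$g(u)=\phi_b(u)\big[\chi(u)^2-\chi(-u)^2\big].$$
As $\chi$ is positive and strictly increasing, $g$ is odd and is positive for $u>0$. Gaussian decay permits termwise differentiation, so
$$\partial_d\mathcal E=-b^{-2}\sum_\tau\tau\,\mathsf Eg(d\tau-V).$$
For $m>0$,
$$\mathsf Eg(t-V)=\int_0^\infty g(u)\big[\phi_{\beta m}(t-u)-\phi_{\beta m}(t+u)\big]\,du,$$
which has the sign of $t$. For $m=0$ the same sign property is immediate. Every term of the sum is therefore positive.

(b) The noiseless sums are even integers, and $s\to0$. With the first step size, every $T_\tau$ is even, so $M_K$ gives mass $2\theta$ to each even integer. Then
$$G(1)=2\theta\big[\psi(0,-2)+\psi(2,0)\big]+o(1)\to4\theta\big(1-\cos\tfrac\pi4\big).$$
With the second step size, every $T_\tau$ is odd, and $G(1)=2\theta\,\psi(1,-1)+o(1)\to2\theta$. In both cases the omitted terms are $O(Q(1/s))$, by the total variation bound. Now apply Theorem 1(a). ∎

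## 5 CONCLUSION

For symmetric chips with a finite third moment, we have found the exponent of the optimal bit error probability throughout the open region of perfect detection, for all vanishing noise levels. Quantization leaves a floor of order $e^{-c\sqrt N}$ and raises the signal-to-noise ratio needed for error-free detection to order $\log^2K$. For the uniform quantizer, the replica prediction is monotone in the step size. With binary chips and very weak noise, this monotonicity can fail at finite size by a factor $e^{c\sqrt N}$.

We have not treated the boundary $\beta=\beta_c$ or asymmetric chips. The detector used in the proofs takes exponential time, and we do not know in which part of the region an efficient detector attains the same exponent.
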